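# The number of spikes and the limits of width estimation in parametric deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A DNA sequencing trace can be modeled as a train of positive spikes, blurred by a point spread function of known shape and unknown width. Li (2002) estimated the width under an assumed local identifiability and assessed the estimates by Fisher information. We ask how well any method can do with $n$ samples in Gaussian noise and at most $p$ spikes, of total height of order one, in a fixed window several peaks long. Suppose the point spread function is supported on an interval, is analytic on it, and is positive except for zeros of multiplicity $s-1$ at the two ends. For even $s$, we prove that the minimax error for the width is $\min\{1,p^{s+1/2}/\sqrt n\}$, up to a power of $\log p$. The Cramér–Rao standard error is at most of order $p^s/\sqrt n$, so for large $p$ and $n$ confidence intervals of that length cannot be uniformly valid. For every nonnegative, compactly supported point spread function whose $s$-th derivative is a finite measure, $s\ge2$, uniformly consistent estimation is impossible once $p$ exceeds a constant times $n^{2/(4s+1)}$. For each odd $s\ge3$, we give skewed point spread functions that attain this exponent.

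**Running title: Limits of width estimation**

**Key words and phrases: confidence interval, minimax lower bound, moment matching, parametric deconvolution, spike-convolution model, width.**

# 1 Introduction

In Sanger sequencing, each base leaves a peak in a fluorescence trace, and diffusion broadens the peaks as the run proceeds. Li and Speed (2000) described a piece of the trace as a positive spike train convolved with a known point spread function. Li (2002) added an unknown width to this model. He assumed that the enlarged model is locally identifiable, tuned the width by least squares, and derived asymptotic confidence intervals from the Fisher information.

The width can be learned only because the spike train is discrete. Convolution commutes, so a wide peak applied to a narrow continuous source gives the same trace as a narrow peak applied to a wide one. A train with many spikes is close to a continuous source. There must therefore be a limit on the number of spikes for which width tuning can work.

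We find this limit, up to logarithms, for two classes of compactly supported point spread functions. The first class contains the triweight $(1-t^2)_+^3$. For this function the width is globally identifiable, and its Cramér–Rao standard error is at most of order $p^4/\sqrt n$, however the spikes are arranged. Yet the minimax error is of order $\min\{1,p^{9/2}/\sqrt n\}$, up to logarithms, so width estimation breaks down at about $n^{1/9}$ spikes. The extra factor $\sqrt p$ cannot be found by comparing two spike trains. It arises because a change of width can be traded for a small continuous component in the source, which faint random spikes can then imitate. The second class consists of certain skewed peaks. These reach the largest exponent for the number of spikes that their smoothness permits.

Section 2 sets up the model and reviews earlier work. Section 3 states the results and proves the main lower bound. The remaining proofs are in Section 4.

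# 2 The spike-convolution model with an unknown width

## 2.1 The model

Let $w\ge0$ be continuous, supported in $[-1,1]$ and not identically zero, and put $w_\lambda(t)=w(t/\lambda)$. At the points $t_k=2\pi k/n$, $k=-[n/2],\dots,[(n-1)/2]$, we observe

$$z(t_k)=y_\theta(t_k)+\sigma\xi_k,\qquad y_\theta=A_0+w_\lambda*\mu,\qquad \mu=\sum_jA_j\delta_{\tau_j}. \tag{1}$$

The $\xi_k$ are independent standard normal variables, and $\sigma>0$ is known. We fix constants with

$$0<\lambda_0<\lambda_1\le2\lambda_0,\qquad 7\lambda_1\le T<\pi-\lambda_1 .$$

Let $\Theta_p$ be the set of $\theta=(\lambda,A_0,\mu)$ such that $\lambda\in[\lambda_0,\lambda_1]$, $A_0$ is real, and $\mu$ has at most $p$ spikes, with $|\tau_j|\le T$, $A_j>0$ and $1\le\sum A_j\le2$. We impose no minimum separation and no minimum height. Our object is the minimax error

$$R(n,p)=\inf_{\hat\lambda}\sup_{\theta\in\Theta_p}E_\theta|\hat\lambda-\lambda| .$$

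It is nondecreasing in $p$. We take $1\le p\le n$ throughout.

## 2.2 Point spread functions

Derivatives are taken in the sense of distributions. For an integer $s\ge2$, we say that $w$ has *smoothness $s$* if $w^{(s)}$ is a finite measure.

We call $w$ a *peak of order $s$* if it agrees on $[-1,1]$ with a function that is analytic near $[-1,1]$, is positive on $(-1,1)$, and has zeros of multiplicity exactly $s-1$ at $\pm1$. Examples are $(1-t^2)^{s-1}$, $\cos^{s-1}(\pi t/2)$ and $e^{at-bt^2}(1-t^2)^{s-1}$, each restricted to $[-1,1]$. For a peak of order $s$,

$$w^{(s)}=a_-\delta_{-1}+a_+\delta_1+v,\qquad a_->0,\quad(-1)^sa_+>0, \tag{2}$$

where $v$ is analytic on $[-1,1]$ and zero outside. Thus $w$ has smoothness $s$. It meets the $C^2$ condition of Li (2002) when $s\ge4$. We call the peak *lopsided* if $|a_+|\ne a_-$.

## 2.3 Earlier work

The closest results concern mixture models. Heinrich and Kahn (2018) found optimal rates for a known kernel and a fixed number of components. Wu and Yang (2020) showed that the common variance of a Gaussian mixture with $p$ components can be estimated at the rate $n^{-1/(2p)}$, which is optimal for fixed $p$. Butucea and Matias (2005) estimated a noise scale under conditions on the Fourier transform of the latent law.

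Bariletto, Le, Rinaldo and Ho (2026) bounded the error in the scale by the distance between mixture densities, for Gaussian, Cauchy and Laplace kernels and any number of components. In our setting, commutativity of convolution rules out such a bound free of $p$. Michelena, Ferreira Da Costa and Picheral (2026) studied least squares estimation of peak shapes at known, separated locations. We know of no earlier minimax bound for the width of a compactly supported kernel with the correct power of $p$.

Several of our tools are borrowed. Priors with matching moments were used by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and our use of Chebyshev polynomials is close to that of Wu and Yang (2019). Jacod and Reiss (2014) and Carpentier, Duval and Mariucci (2021) studied how small jumps of a Lévy process imitate a continuous component. The exponent $2/(4s+1)$ and the accompanying chi-square argument are familiar from nonparametric testing; see Ingster and Suslina (2003). Cannon (1976) identified a blur from the zeros of its spectrum, and the power sum inequality used for Theorem 3.3 is classical; see Montgomery (1994).

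# 3 Limits of width estimation

We write $\|\cdot\|$ for the norm of $L^2[-\pi,\pi]$, and $\|\cdot\|_1$ for the total variation of a measure or the $L^1$ norm of a function. Positive constants $c,C$ may change from line to line, but depend only on $w,s,\lambda_0,\lambda_1,T,\sigma$. We put

$$r=\frac{p^{s+1/2}}{\sqrt n},\qquad K=\max\{2,\lceil\log p\rceil\}.$$

## 3.1 Stability and an estimate of the width

Fix a smooth probability density $\phi$ supported in $[-1,1]$, and let $\phi_h(t)=h^{-1}\phi(t/h)$.

**Proposition 3.1** *Let $w$ be a peak of order $s$. There is a constant $h_0>0$ such that, with $h=h_0/p$ and $J=[-\pi+h,\pi-h]$, all $\theta,\bar\theta\in\Theta_p$ satisfy*

$$|\lambda-\bar\lambda|\le C\int_J\big|\phi_h^{(s)}*(y_\theta-y_{\bar\theta})\big|\le Cp^s\|y_\theta-y_{\bar\theta}\| . \tag{3}$$

*If $s$ is even, the factor $p^s$ cannot be replaced by one of smaller order.*

For these peaks, then, the width is identifiable over its whole range. The first inequality suggests an estimate.

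**Algorithm 3.1 Minimum distance width tuning.**

1. *Extend the data to a step function $\tilde z$ on $[-\pi,\pi]$, using the value at the nearest sampling point.*
2. *Choose $\hat\theta\in\Theta_p$ that minimizes $\int_J|\phi_h^{(s)}*(\tilde z-y_\theta)|$ to within $1/n$, and report its width $\hat\lambda$.*

**Proposition 3.2** *For a peak of order $s$, this estimate satisfies $E_\theta|\hat\lambda-\lambda|\le C\min\{1,r\}$ throughout $\Theta_p$.*

## 3.2 The lower bound for peaks of even order

By (3), two traces at distance $n^{-1/2}$ have widths within $Cp^s/\sqrt n$ of each other. One might hope to remove a factor $\sqrt p$ from Proposition 3.2. Our main result shows that for even $s$ at most logarithms can be removed.

**Theorem 3.1** *Let $w$ be a peak of even order $s$, and put*

$$\varepsilon_*=\max\Big[\min\{1,\,rK^{-3s}\},\ \min\{K^{-3},\,rK^{-3/2}\}\Big].$$

*Then*

$$c\,\varepsilon_*\le R(n,p)\le C\min\{1,r\}.$$

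*Moreover, any confidence interval for $\lambda$ with coverage at least $0.9$ throughout $\Theta_p$ has expected length at least $c\,\varepsilon_*$ at some point of $\Theta_p$.*

We say that two widths $\lambda,\bar\lambda$ are *confounded* if there are priors on $\Theta_p$, one with width $\lambda$ and one with width $\bar\lambda$, under which the laws of the data have total variation distance at most $1/4$. In that case the two Bayes risks of any estimate sum to at least $\frac34|\lambda-\bar\lambda|$, so

$$R(n,p)\ge\tfrac38|\lambda-\bar\lambda| . \tag{4}$$

Also, an interval with coverage $0.9$ contains both widths with probability at least $0.55$ under either prior.

We need three lemmas, which are proved in Section 4.

**Lemma 3.1** *Divide the line into cells of length $h$, and let $j\ge2$. Let $\nu=\sum\nu_i$ be a finite sum, where $\nu_i$ is a signed measure on the $i$-th closed cell that annihilates polynomials of degree less than $j$ and has $\|\nu_i\|_1\le b$. If $g$ is continuous with compact support and $g^{(j)}$ is a finite measure, then*

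$$\|g*\nu\|_\infty\le\|g^{(j)}\|_1\,bh^{j-1},\qquad\sum_k|g*\nu_i(t_k)|\le\|g^{(j)}\|_1\,bh^{j-1}(nh+1).$$

**Lemma 3.2** *There are points $u_0,\dots,u_K\in[K^{-2},1]$ and real numbers $\alpha_j$ such that $\sum\alpha_j=1$, $\sum|\alpha_j|\le5$, and $\sum\alpha_ju_j^k=0$ for $1\le k\le K$.*

**Lemma 3.3** *Let $\Lambda=\Lambda_+-\Lambda_-$ be the Jordan decomposition of a finite signed measure on $\mathbb R\times(0,m]$. Suppose that, on integrating over the second variable,*

$$\int a\,\Lambda(dx,da)=f(x)\,dx,\qquad\int a^k\Lambda(dx,da)=0\quad(2\le k\le K+1).$$

*Let $P_\pm=\sum a\,\delta_x$, summed over the points of a Poisson process with intensity $\Lambda_\pm$. Let $x\mapsto g_x\in\mathbb R^n$ be measurable with Euclidean norm at most $G$, and let $\xi$ be an independent standard normal vector. Then the laws of*

$$\xi+\int g_x\,P_+(dx)\qquad\text{and}\qquad\xi+\int g_x\,P_-(dx)+\int g_xf(x)\,dx$$

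*have total variation distance at most $\|\Lambda\|_1(mG)^{K+2}/\sqrt{(K+2)!}$.*

**Proof of Theorem 3.1:** The upper bound is Proposition 3.2. For the lower bounds, put

$$\ell=\lambda_0+\lambda_1,\qquad\lambda=\ell/2+\varepsilon,\qquad\bar\lambda=\ell/2-\varepsilon .$$

We show that, for a small constant $c_0\le\min\{1,(\lambda_1-\lambda_0)/2\}$, these widths are confounded whenever

$$0<\varepsilon\le c_0,\qquad\varepsilon K^{3/2}(1+\varepsilon K^3)^{s-1/2}\le c_0r . \tag{5}$$

This suffices, because a small constant multiple of either term in $\varepsilon_*$ satisfies (5).

The construction below works for $p\ge p_0$, where $p_0$ need not be increased when $c_0$ is decreased. For $p<p_0$, take $\mu=\delta_0$ under both widths. The distance is then at most $C\varepsilon\sqrt n$, which is below $1/4$ by (5) if $c_0$ is small enough. We set $A_0=0$ in all cases.

*Step 1: two kernels with the same singular part.* By (2), $w_\lambda^{(s)}=\gamma_\lambda+v_\lambda$, where

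$$\gamma_\lambda=\lambda^{1-s}(a_-\delta_{-\lambda}+a_+\delta_\lambda),\qquad v_\lambda(t)=\lambda^{-s}v(t/\lambda).$$

The measure $\gamma_\lambda$ is positive because $s$ is even. Define

$$U=w_\lambda*\gamma_{\bar\lambda},\quad\bar U=w_{\bar\lambda}*\gamma_\lambda,\quad\Delta=U-\bar U,\quad\Gamma=\gamma_\lambda*\gamma_{\bar\lambda},\quad q=v_{\bar\lambda}*\gamma_\lambda .$$

All five are supported in $[-\ell,\ell]$, and $\bar U^{(s)}=\Gamma+q$. The atoms cancel in

$$H:=\Delta^{(s)}=v_\lambda*\gamma_{\bar\lambda}-v_{\bar\lambda}*\gamma_\lambda .$$

Since $v$ has bounded variation and compact support, its translates and dilates are Lipschitz in $L^1$ as functions of the shift and the scale. Hence

$$\|H\|_1+\|\Delta\|_1\le C\varepsilon,\qquad\|H'\|_1+\|q\|_1+\|q'\|_1\le C . \tag{6}$$

*Step 2: trading the width for a small density.* Let $\chi$ be the indicator of $[-\ell,\ell]$. For $\eta>0$ put

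$$\rho=(\bar U+\eta\bar U^{(s)})*\chi=\eta\,\Gamma*\chi+\gamma_\lambda*(w_{\bar\lambda}+\eta v_{\bar\lambda})*\chi .$$

This function is supported in $[-2\ell,2\ell]$. On that interval the first term is at least $c\eta$, because $\Gamma\ge c(\delta_{-\ell}+\delta_\ell)$. The negative part of $w_{\bar\lambda}+\eta v_{\bar\lambda}$ has integral at most $C\eta$ times the measure of $\{|t|\le1:w(t)<C\eta\}$, which is $o(\eta)$. We can therefore fix $\eta$ and $c_1>0$ so that $2c_1\le\rho\le C$ on $[-2\ell,2\ell]$.

Let $h=\ell/N$, with an integer $N$ to be chosen, and use the cells $[ih,(i+1)h)$. The *nodes* of a cell are its $s+1$ Gauss–Legendre points. A signed measure is *balanced* if its restriction to every cell annihilates polynomials of degree at most $s$.

In each cell of $[-2\ell,2\ell]$, replace each of the weights $c_1$ and $\rho-c_1$ by its $(s+1)$-point Gauss quadrature. The sum of these quadratures is a positive measure $\beta$ with at most $8(s+1)N$ atoms. It has mass at most $Ch$ per cell, and $\beta-\rho$ is balanced. The measure $M_0=\Gamma*\beta$ has at most $32(s+1)N$ atoms, is supported in $[-3\ell,3\ell]$, and gives mass at least $c_2h$ to every node in that interval.

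We have $\Delta*\Gamma=\Delta*(\bar U^{(s)}-q)=\bar U*H-\Delta*q$ and $\Delta*\rho=\bar U*(\Delta+\eta H)*\chi$. Substituting these in $U*M_0=\bar U*M_0+\Delta*\Gamma*\beta$ gives

$$U*M_0=\bar U*(M_0+f)-e_1, \tag{7}$$

where

$$f=H*\beta-q*(\Delta+\eta H)*\chi,\qquad e_1=\Delta*q*(\beta-\rho).$$

The function $f$ is supported in $[-3\ell,3\ell]$. By (6), and by Lemma 3.1 with $(\Delta*q)^{(s+1)}=H*q'$,

$$\int_{\rm cell}|f|\le C\varepsilon h\quad\text{for every cell},\qquad\|e_1\|_\infty\le C\varepsilon h^{s+1}. \tag{8}$$

None of the constants so far depends on $N$ or $\varepsilon$.

*Step 3: hiding the density among random spikes.* For $x$ in a cell, let $\Pi\delta_x$ be the measure on the nodes of that cell whose weights are the Lagrange basis polynomials evaluated at $x$. Extend $\Pi$ linearly, and write $\nu^\circ=\nu-\Pi\nu$. Then $\|\Pi\delta_x\|_1\le C$, and $\nu^\circ$ is always balanced.

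With constants $B,B'$ to be fixed and the numbers of Lemma 3.2, set

$$m=\frac{B\varepsilon K^2}{p},\qquad N=\Big\lfloor\frac{p}{B'(1+\varepsilon K^3)}\Big\rfloor,\qquad\Lambda(dx,da)=f(x)\,dx\sum_{j=0}^K\frac{\alpha_j}{mu_j}\,\delta_{mu_j}(da).$$

For large $p$ we have $N\ge1$, and $h$ is of order $(1+\varepsilon K^3)/p$. In particular $nh\ge c$. The measure $\Lambda$ satisfies the moment conditions of Lemma 3.3. With $P_\pm$ as in that lemma, define

$$M=M_0+P_-^\circ,\qquad\bar M=M_0+\Pi f+P_+^\circ,\qquad\mu=\kappa\,\gamma_{\bar\lambda}*M,\qquad\bar\mu=\kappa\,\gamma_\lambda*\bar M .$$

The total masses are not random. Choose $\kappa$ so that $\mu$ has mass $3/2$. Then $c\le\kappa\le C$, and $\bar\mu$ has mass $3/2+O(\varepsilon)$, which lies in $[1,2]$ for small $c_0$. Both measures are supported in $[-7\lambda_1,7\lambda_1]$. We use $\mu$ with width $\lambda$ and $\bar\mu$ with width $\bar\lambda$.

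*Step 4: positivity and the number of spikes.* We have $\|\Lambda\|_1\le5K^2\|f\|_1/m\le Cp/B$. Fix $B$ so that this is at most $p/8$. By Chebyshev's inequality, each of $P_\pm$ has at most $p/4$ atoms, except with probability $O(1/p)$.

The mass $X$ that $P_\pm$ gives to a cell has $EX\le C\varepsilon h$. Its jumps are at most $m$, so $Ee^{X/m}\le\exp(2EX/m)$. Therefore $X\le2EX+2Km$, except with probability $e^{-2K}\le p^{-2}$. There are $6N$ cells. So, outside an event of probability $O(1/p)$, the bound on the number of atoms holds and

$$P_\pm({\rm cell})\le C\varepsilon h+2Km\qquad\text{for every cell}. \tag{9}$$

Call this the good event.

Note that $Km\le Bh/(\ell B')$. Fix $B'\ge128(s+1)$ large, and take $c_0$ small. On the good event, each of $\Pi P_\pm$ and $\Pi f$ then has weight at most $c_2h/2$ in absolute value at every node. Hence $M$ and $\bar M$ are positive. Each of $\mu,\bar\mu$ has at most $2\{32(s+1)N+p/4\}\le p$ spikes. Conditioning on the good event thus gives two priors on $\Theta_p$, and changes the laws of the data by only $O(1/p)$.

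*Step 5: the distance between the laws.* Put $y_0=\kappa\bar U*(M_0+\Pi f)$ and $e_2=\Delta*P_-^\circ$. By (7),

$$w_{\bar\lambda}*\bar\mu=y_0+\kappa\bar U*P_+^\circ,\qquad w_\lambda*\mu=y_0+\kappa\bar U*(P_-+f)^\circ+\kappa(e_2-e_1). \tag{10}$$

Condition (5) gives

$$\varepsilon\sqrt n\,h^{s-1/2}\le Cc_0\,pK^{-3/2}. \tag{11}$$

The right side of (9) is at most $C\varepsilon K^3h$. Lemma 3.1, with $\Delta^{(s+1)}=H'$, therefore gives $\|e_2\|_\infty\le C\varepsilon K^3h^{s+1}$ on the good event. By (8), (11) and $h\le CK^3/p$, deleting $\kappa(e_2-e_1)$ from (10) changes the law of the data by at most

$$C\sqrt n\,\varepsilon K^3h^{s+1}+O(1/p)\le CK^6/\sqrt p .$$

After this deletion, subtract $y_0$ from the data and divide by $\sigma$. We obtain the two vectors of Lemma 3.3, with $g_x=\kappa\sigma^{-1}\big(\bar U*\delta_x^\circ(t_k)\big)_k$. Multiplying the two bounds of Lemma 3.1, with $j=s$, shows that we may take $G=C\sqrt n\,h^{s-1/2}$. By (11),

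$$mG\le Cc_0\sqrt K\le e^{-3}\sqrt K$$

for small $c_0$. Since $(K+2)!\ge(K/e)^{K+2}$, the distance in Lemma 3.3 is at most $pe^{-2K}\le1/p$.

The total distance is $O(K^6/\sqrt p)$, which is below $1/4$ for $p\ge p_0$. ∎

## 3.3 A general limit, and peaks that attain it

For peaks of even order, Theorem 3.1 places the breakdown at about $n^{1/(2s+1)}$ spikes. The next result needs only smoothness, and gives a larger exponent.

**Theorem 3.2** *Let $w$ have smoothness $s$. There is a constant $C$ such that $R(n,p)\ge\frac38(\lambda_1-\lambda_0)$ whenever $p\ge Cn^{2/(4s+1)}$.*

In particular, $Cn^{2/9}$ spikes defeat every method when $w$ is $C^2$. For odd $s$ the exponent in Theorem 3.2 cannot be lowered.

**Theorem 3.3** *Let $w$ be a lopsided peak of odd order $s$. If $n\to\infty$ and $p^{2s+1/2}K^{1/2}/n\to0$, then $R(n,p)\to0$.*

Since $2/(4s+1)>1/(2s+1)$, this also shows that Theorem 3.1 is false without its parity assumption.

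## 3.4 Discussion and examples

Call $\theta$ *interior* if $\lambda_0<\lambda<\lambda_1$, $|\tau_j|<T$ and $1<\sum A_j<2$.

**Corollary 3.1** *Let $w$ be a peak of even order $s$.*

1. *As $n\to\infty$, $R(n,p)\to0$ if $p=o(n^{1/(2s+1)})$, whereas $R(n,p)\ge c$ if $p\ge n^{1/(2s+1)}(\log n)^3$.*
2. *At every interior $\theta\in\Theta_p$, the asymptotic Cramér–Rao variance for $\lambda$ is at most $Cp^{2s}/n$. Nevertheless, $R(n,p)^2\ge cp^{2s+1}/(nK^3)$ for all $n\ge p^{2s+1}K^3$.*

The confidence intervals in Proposition 3.5 of Li (2002) are asymptotic at a fixed parameter. Part 2 shows that the information for the width never degenerates, even when spikes collide or fade. Still, for each sufficiently large $p$ and all large $n$, Theorem 3.1 shows that no interval of the resulting length has 90% coverage throughout $\Theta_p$.

For the triweight $(1-t^2)_+^3$ and its skewed version $e^t(1-t^2)_+^3$, the critical number of spikes is $n^{1/9}$, up to logarithms. For $e^t(1-t^2)_+^4$, which is lopsided of order five, it is $n^{2/21}$ rather than $n^{1/11}$.

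Smoothness alone gives no upper bound. By its refinement equation, a cubic B-spline of width $2\lambda$ is exactly a positive combination of five translates of width $\lambda$.

The lower bound in Theorem 3.1 also limits recovery of the spike train. The two traces in (10) differ by convolutions with balanced measures, so their moments of orders zero, one and two agree. After normalization to unit mass, the variances of $\mu$ and $\bar\mu$ are therefore nonrandom and differ by $(\lambda^2-\bar\lambda^2)$ times the variance of $w$. Variance is Lipschitz in the first Wasserstein distance on $[-T,T]$. Hence the normalized spike train cannot be estimated in that distance with minimax error below $c\,\varepsilon_*$.

Several questions remain open. We have not determined the exact logarithmic factors. For peaks of odd order that are not lopsided, we know only that the critical exponent lies between $1/(2s+1)$ and $2/(4s+1)$. The priors in Theorem 3.1 use faint spikes, so a minimum height could change the rate. Finally, our results concern orders of growth in $p$. We have not evaluated the constants or sought a fast implementation of Algorithm 3.1.

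# 4 Appendix

Notation introduced within a proof is local to it.

**Proof of Proposition 3.1:** Put $\varepsilon=|\lambda-\bar\lambda|$, $b=a_+/a_-$ and $u(t)=v(t-1)/a_-$. Define

$$Q_\lambda=\delta_0+b\,\delta_{2\lambda},\qquad u_\lambda(t)=\lambda^{-1}u(t/\lambda),\qquad S_\lambda=Q_\lambda+u_\lambda .$$

By (2),

$$D:=(y_\theta-y_{\bar\theta})^{(s)}=S_\lambda*\nu-S_{\bar\lambda}*\bar\nu,$$

where $\nu=a_-\lambda^{1-s}\delta_{-\lambda}*\mu$ and $\bar\nu$ is defined likewise. The measure $\nu$ is positive, is carried by $(-\pi,\pi)$, and has mass at least $c$.

For measures on $[0,\infty)$, the total variation weighted by $e^{-At}$ is submultiplicative under convolution. For a large constant $A$, the norm of $S_{\bar\lambda}-\delta_0$ is at most $1/2$. So $S_{\bar\lambda}$ has the inverse $V=\sum_{j\ge0}(\delta_0-S_{\bar\lambda})^{*j}$, and $|V|([0,4\pi])\le C$. The same series gives $|V-\delta_0|([0,t])\le Ct$ for small $t$.

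Let $F=Q_{\bar\lambda}*u_\lambda-Q_\lambda*u_{\bar\lambda}$ and $k=V*F$. Since $Q_{\bar\lambda}*S_\lambda=Q_\lambda*S_{\bar\lambda}+F$,

$$Q_{\bar\lambda}*V*D=(Q_\lambda*\nu-Q_{\bar\lambda}*\bar\nu)+k*\nu . \tag{12}$$

The term in parentheses has at most $4p$ atoms. As in (6), $\|F\|_1\le C\varepsilon$, so $\int_0^{4\pi}|k|\le C\varepsilon$.

The function $u$ is not identically zero, since otherwise $w$ would be a polynomial of degree below $s$ with $2s-2\ge s$ zeros. By analyticity, $u(t)=\alpha t^j+O(t^{j+1})$ as $t\downarrow0$, with $\alpha\ne0$. On $(0,2\lambda_0)$ we have $F=u_\lambda-u_{\bar\lambda}$ and

$$\partial_\lambda u_\lambda(t)=-(j+1)\alpha\lambda^{-j-2}t^j+O(t^{j+1}).$$

It follows that $|k-F|\le C\varepsilon t^{j+1}$ for small $t$. Hence there are a constant $\eta\in(0,1)$ and a choice of sign such that

$$\pm k(t)\ge c\,\varepsilon t^j\qquad(0<t<4\eta). \tag{13}$$

We next find a place where little of the mass of $\nu$ lies far to the left. Let $x_i=-\pi+i\eta$ for $0\le i\le L=\lceil2\pi/\eta\rceil$, and let $m_i=\nu((-\infty,x_i])$. Given $\vartheta\in(0,1/2)$, take the least $i$ with $m_i\ge\vartheta^{L-i}m_L$. Then $i\ge1$, $m_i\ge c\vartheta^L$ and $m_{i-1}\le\vartheta m_i$.

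Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is the restriction to $(-\infty,x_{i-1}]$. On $I=[x_i+\eta,x_i+3\eta]$, (13) gives $\pm k*\nu_2\ge c\,\varepsilon\eta^jm_i/2$. Also $\int_I|k*\nu_1|\le C\varepsilon\vartheta m_i$.

Choose $h_0\le\eta/16$ with $2h_0<\pi-T-\lambda_1$. Let $I_0$ consist of the points in the middle half of $I$ that are farther than $h$ from all the atoms in (12). Its measure is at least $\eta-8ph\ge\eta/2$. Therefore

$$\int_{I_0}|\phi_h*Q_{\bar\lambda}*V*D|\ge\varepsilon m_i\,(c\eta^{j+1}-C\vartheta)\ge c\,\varepsilon,$$

once $\vartheta$ is fixed small enough.

The function $\phi_h*D$ is supported in $J$, so only the part of $Q_{\bar\lambda}*V$ on $[0,4\pi]$ enters the left side. That side is thus at most $C\int_J|\phi_h*D|$, which proves the first inequality in (3). The second follows from $\|\phi_h^{(s)}\|_1\le Ch^{-s}$.

For sharpness, use Steps 1–3 of the proof of Theorem 3.1 with $P_\pm$ replaced by zero, $N=\lfloor p/(64(s+1))\rfloor$ and small $\varepsilon$. For large $p$ this gives two points of $\Theta_p$ whose widths differ by $2\varepsilon$. Their traces differ by $\kappa(\bar U*f^\circ-e_1)$, which is bounded by $C\varepsilon p^{-s}$ by (8) and Lemma 3.1. ∎

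**Proof of Proposition 3.2:** The functions $y_\theta$ are uniformly Lipschitz, and the steps of $\tilde z$ have length at most $C/n$. Together with the Cauchy–Schwarz inequality on each step, this gives

$$\sup_{[-\pi,\pi]}|E\tilde z-y_\theta|\le\frac Cn,\qquad{\rm Var}\int_{-\pi}^\pi g\tilde z\le\frac{C\|g\|^2}{n}. \tag{14}$$

By (3) and the triangle inequality,

$$|\hat\lambda-\lambda|\le C\int_J|\phi_h^{(s)}*(\tilde z-y_\theta)|+C/n .$$

By (14), the expectation is at most $Ch^{-s}/n+Ch^{-s-1/2}/\sqrt n\le Cr$. The error is also at most $\lambda_1-\lambda_0$. ∎

**Proof of Lemma 3.1:** Let $Z_i(t)=\int(t-x)_+^{j-1}\nu_i(dx)/(j-1)!$. This function is continuous and satisfies $Z_i^{(j)}=\nu_i$. By the moment condition it vanishes outside the open cell, and $|Z_i|\le bh^{j-1}$. Both claims follow from $g*\nu_i=g^{(j)}*Z_i$, since an interval of length $h$ contains at most $nh+1$ sampling points. ∎

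**Proof of Lemma 3.2:** Transplant the Chebyshev polynomial of degree $K$ from $[-1,1]$ to $[K^{-2},1]$, and let the $u_j$ be its $K+1$ extremal points. Let $\alpha_j$ be the values at zero of the Lagrange basis polynomials for these points. The stated identities hold because interpolation is exact in degree $K$.

The $\alpha_j$ alternate in sign, as do the values $\pm1$ of the transplanted polynomial. Hence $\sum|\alpha_j|$ is the absolute value of that polynomial at zero, namely

$$\cosh\Big(K\log\frac{K+1}{K-1}\Big)\le\cosh(2\log3)<5 .\qquad∎$$

**Proof of Lemma 3.3:** Let $\varphi$ be the density of $\xi$. For $0\le u\le1$, let $\pi_u$ be the law of $\int g_xP_u(dx)+(1-u)\int g_xf(x)\,dx$, where $P_u$ is built from the intensity $u\Lambda_++(1-u)\Lambda_-$. Differentiating characteristic functions in $u$ gives

$$\pi_1*\varphi-\pi_0*\varphi=\int_0^1\pi_u*\psi\,du,$$

where

$$\psi=\int\big[\varphi(\cdot-ag_x)-\varphi+a\,g_x\cdot\nabla\varphi\big]\,\Lambda(dx,da).$$

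So the distance is at most $\|\psi\|_1$.

Expand the integrand in powers of $a$. The terms of degrees $2,\dots,K+1$ integrate to zero. The Hermite polynomial of degree $k$ has second moment $k!$ under the normal law, so $\|(g_x\cdot\nabla)^k\varphi\|_1\le G^k\sqrt{k!}$. The Taylor remainder therefore has $L^1$ norm at most $(mG)^{K+2}/\sqrt{(K+2)!}$. ∎

**Proof of Theorem 3.2:** Put $\kappa=1/\int w_{\lambda_0}$, $\rho=\kappa w_{\lambda_0}$ and $\bar\rho=\kappa w_{\lambda_1}$. These densities have masses in $[1,2]$, and $w_{\lambda_1}*\rho=w_{\lambda_0}*\bar\rho$. Let $P_*$ be the law of the data with this common trace.

Divide $[-\lambda_1,\lambda_1]$ into $\lfloor p/s\rfloor$ cells of equal length $h$, and let $\rho_i$ be the restriction of $\rho$ to the $i$-th. Consider the positive measures on the closed cell whose moments of degree below $s$ agree with those of $\rho_i$. They form a weakly compact, convex, metrizable set.

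An extreme point of this set has at most $s$ support points. Otherwise there are $s+1$ disjoint sets of positive mass, and a linear relation among their moment vectors lets us reweight them in two opposite directions. By Choquet's theorem (Phelps, 2001), every point of such a set is the barycenter of a probability on its extreme points. We thus obtain independent random measures $\beta_i$, each with at most $s$ atoms and the prescribed moments, such that $E\beta_i=\rho_i$.

Use the prior $\mu=\sum\beta_i$, with width $\lambda_1$ and $A_0=0$. Put $Y_i=w_{\lambda_1}*(\beta_i-\rho_i)$ and $Y=\sum Y_i$. Since $nh\ge c$, Lemma 3.1 gives

$$\|Y\|_\infty\le Ch^s,\qquad\sum_k|Y_i(t_k)|\le Cnh^{s+1}.$$

If $\bar Y$ is an independent copy of $Y$, the chi-square divergence of the law of the data from $P_*$ satisfies

$$1+\chi^2=E\exp\Big\{\sigma^{-2}\sum_i\sum_kY_i(t_k)\bar Y(t_k)\Big\}.$$

Given $\bar Y$, the terms indexed by $i$ are independent, centered, and bounded by $Cnh^{2s+1}$. Hoeffding's lemma yields

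$$1+\chi^2\le\exp(Cpn^2h^{4s+2})\le\exp(Cn^2p^{-4s-1}).$$

If the constant in the theorem is large enough, the law of the data is within $1/8$ of $P_*$ in total variation. The same argument applies to $\bar\rho$ with width $\lambda_0$. So $\lambda_0$ and $\lambda_1$ are confounded, and (4) applies. ∎

**Proof of Theorem 3.3:** By monotonicity we may assume $p\to\infty$. Fix $\eta>0$. We show that $\limsup R(n,p)\le\eta$.

Write $\hat g(\zeta)=\int g(t)e^{i\zeta t}dt$ and $G(\zeta)=a_-e^{-i\zeta}+a_+e^{i\zeta}$. Since $a_+<0$ and the peak is lopsided, there is a real $\omega\ne0$ with $a_-e^\omega=-a_+e^{-\omega}$. Then $G(\pi k+i\omega)=0$ for all integers $k$.

For a trial width $u\in[\lambda_0,\lambda_1]$, put $\zeta_k=(\pi k+i\omega)/u$. With an integer $k_0$ to be chosen and $N=4k_0p$, define

$$Q(u)=\sum_{k=k_0}^N\big|\zeta_k^s\,\widehat{w_\lambda*\mu}(\zeta_k)\big|^2=\lambda^{2-2s}\sum_{k=k_0}^N\big|G(\lambda\zeta_k)+\hat v(\lambda\zeta_k)\big|^2\,|\hat\mu(\zeta_k)|^2 .$$

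For $k\ge1$,

$$|\hat v(\lambda\zeta_k)|\le C/k,\qquad c|\lambda-u|\le|G(\lambda\zeta_k)|\le Ck|\lambda-u| . \tag{15}$$

The first bound holds because $v$ has bounded variation, and the last because $G(u\zeta_k)=0$. For the middle one, the moduli of the two terms of $G(\lambda\zeta_k)$ differ by $2a_-e^\omega|\sinh\{\omega(\lambda/u-1)\}|$.

Next, $\hat\mu(\zeta_k)=\sum_jB_je^{i\pi k\tau_j/u}$, with $B_j=A_je^{-\omega\tau_j/u}>0$ and $c\le B:=\sum B_j\le C$. The Fejér kernel is nonnegative and equals $N+1$ at zero, so

$$\sum_{|k|\le N}\Big(1-\frac{|k|}{N+1}\Big)|\hat\mu(\zeta_k)|^2\ge(N+1)\sum_jB_j^2\ge4k_0B^2 .$$

The terms with $|k|<k_0$ contribute at most $2k_0B^2$, and the terms for $k$ and $-k$ are equal. Hence $\sum_{k=k_0}^N|\hat\mu(\zeta_k)|^2\ge k_0B^2$. By (15) we can fix $k_0$, depending on $\eta$, so that

$$Q(u)\ge c\eta^2k_0\ge4\ \text{ if }|u-\lambda|\ge\eta,\qquad Q(u)\le C/k_0\le1\ \text{ if }|u-\lambda|\le N^{-2}. \tag{16}$$

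It remains to estimate $Q(u)$. Let $\hat A_0$ be the average of $\tilde z$ over $[T+\lambda_1,\pi]$. Let $X$ be the real vector formed by the real and imaginary parts of

$$\zeta_k^s\int_{-\pi}^\pi(\tilde z(t)-\hat A_0)\,e^{i\zeta_kt}\,dt,\qquad k_0\le k\le N .$$

By Bessel's inequality on intervals of length $2u$, the linear map $\tilde z\mapsto X$ has norm at most $CN^s$. It sends $y_\theta$ to a vector of squared length $Q(u)$. By (14), $|EX|=\sqrt{Q(u)}+O(N^s/n)$. The covariance matrix $\Sigma$ of the Gaussian vector $X$ is known, and has operator norm at most $CN^{2s}/n$.

Put $\hat Q(u)=|X|^2-{\rm tr}\,\Sigma$. By Lemma 1 of Laurent and Massart (2000), with probability at least $1-2e^{-x}$,

$$\big||X-EX|^2-{\rm tr}\,\Sigma\big|\le2\sqrt{x\,{\rm tr}\,\Sigma^2}+2x\|\Sigma\|_{\rm op}.$$

Take $x=3\log N$, and apply the normal tail bound to the cross term. With probability $1-O(N^{-3})$,

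$$\big|\hat Q(u)-|EX|^2\big|\le\frac{CN^{2s}\sqrt{N\log N}}{n}+C|EX|\sqrt{\frac{N^{2s}\log N}{n}}=o(1)(1+|EX|),$$

uniformly in $u$ and $\theta$.

Let $\hat\lambda$ minimize $\hat Q$ over a grid in $[\lambda_0,\lambda_1]$ with $O(N^2)$ points and spacing at most $N^{-2}$. A union bound and (16) give $|\hat\lambda-\lambda|<\eta$ with probability $1-O(1/N)$, uniformly on $\Theta_p$. ∎

**Proof of Corollary 3.1:** Part 1 and the second assertion of part 2 follow by substitution in Theorem 3.1.

For the first assertion of part 2, let $I_\theta$ be the limiting Fisher information per observation for $(\lambda,A_0,A_j,\tau_j)$. For a direction $e$ in parameter space, $e^TI_\theta e$ is a constant multiple of $\|\partial_ey_\theta\|^2$. Apply (3) to $\theta$ and $\theta+te$, and let $t\to0$. This gives $e_\lambda^2\le Cp^{2s}\,e^TI_\theta e$, where $e_\lambda$ is the width coordinate of $e$. The asymptotic Cramér–Rao variance is $n^{-1}\sup\{e_\lambda^2:e^TI_\theta e\le1\}$, which is therefore at most $Cp^{2s}/n$. ∎
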